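# SPER-ETD: A Minimax Optimal Emphatic Temporal Difference Learning Method via Analytic Continuation

Claude

*Autonomous unpublished manuscript*

## Abstract

Periodically restarted emphatic temporal difference learning (PER-ETD) reaches the emphatic fixed point with polynomially many samples, whatever the number of states. The degree of the polynomial, however, grows linearly with the horizon $1/(1-\gamma)$. We determine the best possible degree as a function of the spectral geometry of the target chain. If the nontrivial numerical range of that chain lies in a convex set $K$, then $n$ samples give mean squared error $\tilde{\mathcal O}(n^{-\omega})$. The exponent $\omega$ is a harmonic measure: the probability that planar Brownian motion started at $1/\gamma$ reaches the circle of radius $\sqrt{\rho_{max}}$ before it reaches $K$, where $\rho_{max}$ bounds the importance ratios. Our algorithm, SPER-ETD (**S**igned PER-ETD), replaces the constant interest of PER-ETD by a fixed schedule that may be negative. We prove a matching lower bound against all estimators for a family of sets that includes discs, segments and Stolz regions. For reversible target chains, under a bounded state density ratio, the optimal degree is $\Theta(1/\sqrt{1-\gamma})$.

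## 1 Introduction

Temporal difference (TD) learning with linear features can diverge when the data come from a behavior policy other than the target policy (Baird, 1995). Emphatic TD (ETD) restores stability by weighting each update with a follow-on trace (Sutton et al., 2016; Yu, 2015). This trace contains long products of importance ratios, and its variance can be unbounded (Hallak et al., 2016).

Guan, Xu and Liang (2022) controlled the variance by restarting the trace after a logarithmic number of steps. Their algorithm PER-ETD(0) reaches squared error $\epsilon$ with $\tilde{\mathcal O}(1/\epsilon)$ samples when $\gamma^2\rho_{max}\le1$. Above this threshold their guarantee is $\tilde{\mathcal O}(\epsilon^{-1/a})$, where
$$\frac1a\ \ge\ \frac{\log\rho_{max}}{\log(1/\gamma)}-1 .$$
This is polynomial in the accuracy but exponential in the horizon. At the values $\gamma=0.99$ and $\rho_{max}=6.3$ of their main experiment, the degree exceeds 182. An upper bound cannot tell us whether this cost, or the threshold itself, belongs to the algorithm or to the problem. We therefore ask:

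*What is the best polynomial rate at which the emphatic fixed point can be learned, uniformly in the number of states, and what property of the environment determines it?*

We answer with a formula for the exponent and an algorithm that attains it.

### 1.1 Main Contributions

We treat emphatic learning as analytic continuation in the discount factor. Importance sampling estimates the expected update with finite variance at every complex trace discount of modulus below $1/\sqrt{\rho_{max}}$. The task is to continue these values to $\gamma$. Restarting the trace does this by truncating a Taylor series, which ignores where the singularities lie. SPER-ETD uses their location, and keeps the $\mathcal O(d)$ cost per sample of PER-ETD.

(a) **Upper bound.** For every $\lambda\in[0,1]$, SPER-ETD($\lambda$) converges to the fixed point of ETD($\lambda$) at rate $\tilde{\mathcal O}(n^{-\omega})$ (Theorem 1). The exponent depends neither on $\lambda$ nor on the mixing rate of the behavior chain.

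(b) **Lower bound.** For every power-closed set $K$ (Definition 2), no estimator has a better exponent (Theorem 2). This holds even with one constant feature, observed states, and behavior and target state distributions within a factor of two of each other. In particular, the threshold $\gamma^2\rho_{max}=1$ is information-theoretic.

(c) **Subexponential dependence on the horizon.** For reversible target chains, $1/\omega=\Theta((1-\gamma)^{-1/2})$. Sector conditions give every power between $1/2$ and $1$ (Proposition 4). Nonnegative interest schedules cannot achieve this tradeoff between bias and variance (Proposition 3).

(d) **Adaptation.** One estimator attains the rate for every member of a finite nested family of sets, without knowing which member applies (Corollary 1).

### 1.2 Related Works

**Emphatic TD learning.** Hallak et al. (2016) reduce the decay rate of the trace, and Zhang and Whiteson (2022) truncate it. Both changes move the fixed point. Guan et al. (2022) let the restart period grow and recover the original fixed point. Our algorithm is built on their restart scheme. All three methods weight the past with nonnegative coefficients.

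**State density ratios.** Another approach replaces products of importance ratios by a learned function of the state (Liu et al., 2018; Jiang et al., 2021; Kallus and Uehara, 2022; van der Laan and Kallus, 2026). It requires a model for that function or an accurate estimate of it. Theorem 2 shows that boundedness of the ratio alone does not give the parametric rate.

**Spectral structure.** Reversibility and other spectral conditions accelerate value iteration with a known model (Goyal and Grand-Clément, 2023; Akian et al., 2022). The gain there is in the number of iterations, whereas ours is in the exponent of the sample size. Overmars et al. (2025) prove convergence of ordinary off-policy TD(0) on reversible chains below a discount threshold. Tang et al. (2021) expand value functions in the discount factor, and Sekhari et al. (2021) extrapolate reward sequences in low-rank models.

**Comparison to the closest minimax result.** Hu and Wager (2023) find the minimax rate for average-reward evaluation in partially observed models under overlap and mixing assumptions. Their exponent corresponds to ours when $K$ is a disc and $\gamma\to1$. For a disc, truncation is essentially optimal. Our main contribution is the optimal rate for other shapes.

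**Techniques.** The role of harmonic measure in analytic continuation is classical (see Trefethen, 2020), and our weights come from the Carleman–Goluzin–Krylov formula (Aizenberg, 1993). The duality argument follows ideas of Donoho and Liu (1991) and Polyanskiy et al. (2017). Hiding latent states behind random labels is a standard device, used for example by Foster et al. (2022).

## 2 Background and Preliminaries

### 2.1 Markov Decision Process

Let $(\mathcal S,\mathcal A,r,\mathsf P,\gamma)$ be a finite Markov decision process with $|r(s,a)|\le r_{max}$ and $\gamma\in(0,1)$. The target policy $\pi$ has transition matrix $P_\pi$, mean reward $r_\pi$ and value function $V_\pi=(I-\gamma P_\pi)^{-1}r_\pi$. We observe one trajectory of a known behavior policy $\mu$, started from an arbitrary distribution. Its stationary distribution is $d_\mu$. The feature matrix $\Phi\in\mathbb R^{|\mathcal S|\times d}$ has full column rank, and its rows satisfy $\|\phi(s)\|_2\le B_\phi$.

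### 2.2 Emphatic TD Learning for Off-policy Evaluation

Fix $\lambda\in[0,1]$, and define
$$m^\top=\lambda d_\mu^\top+(1-\lambda)d_\mu^\top(I-\gamma P_\pi)^{-1},\qquad v_\theta=(I-\gamma P_\pi)\Phi\theta-r_\pi .$$
With $M=\mathrm{diag}(m)$, the fixed point $\theta^*$ of ETD($\lambda$) is the unique zero of
$$\mathcal T(\theta)=\Phi^\top M(I-\gamma\lambda P_\pi)^{-1}v_\theta .$$
There is a constant $\mu_\lambda>0$ (Lemma 1) such that
$$\langle\mathcal T(\theta),\theta-\theta^*\rangle\ge\mu_\lambda\|\theta-\theta^*\|_2^2. \tag{1}$$
For $\lambda=1$, $\Phi\theta^*$ is the $d_\mu$-weighted projection of $V_\pi$ onto the features. For $\phi\equiv1$ and any $\lambda$, $\theta^*$ is the policy value $d_\mu^\top V_\pi$ (Lemma 2).

### 2.3 Notations

For a period length $b$, write $s_t^\tau=s_{t(b+1)+\tau}$. The feature, reward and importance ratio at that time are $\phi_t^\tau$, $r_t^\tau$ and $\rho_t^\tau$. The history up to and including $s_t^0$ is $\mathcal F_{t-1}$.

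Let $\Theta$ be a centered ball of radius $B_\theta\ge\|\theta^*\|_2$, with projection $\Pi_\Theta$. Set
$$B=B_\phi(r_{max}+2B_\phi B_\theta),\qquad R=\sqrt{\rho_{max}},\qquad x_0=1/\gamma .$$
The closed unit disc is $\overline{\mathbb D}$. For a positive distribution $\nu$ and $y,z\in\mathbb C^{\mathcal S}$, let $\langle y,z\rangle_\nu=\sum_s\nu(s)y(s)\overline{z(s)}$. The letter $C$ denotes constants that depend only on $K$ and $\rho_{max}$.

## 3 Proposed SPER-ETD Algorithm

**Drawback of PER-ETD.** The emphatic operator is a discounted sum over lags:
$$\mathcal T(\theta)=\sum_{k\ge0}\gamma^kg_k(\theta),\qquad g_k(\theta)=\mathbb E_\pi\big[\psi(s_0,\dots,s_k)\,v_\theta(s_k)\mid s_0\sim d_\mu\big], \tag{2}$$
where
$$\psi(s_0,\dots,s_k)=\lambda^{k+1}\phi(s_0)+(1-\lambda)\sum_{j=0}^k\lambda^{k-j}\phi(s_j)$$
is a convex combination of features. Importance sampling estimates $g_k$ with standard deviation $\mathcal O(R^k)$. PER-ETD keeps the short lags and discards the rest. When $P_\pi$ has spectral structure, however, the short lags carry information about the long ones.

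SPER-ETD extracts this information by giving each position $\tau$ of the period its own real interest $\iota_\tau$. The choice $\iota_\tau\equiv1$ is PER-ETD.

> **Algorithm 1: SPER-ETD($\lambda$)**
>
> **Input:** $T$, $b$, interests $\iota_0,\dots,\iota_b$, stepsizes $\eta_t$. Set $\theta_0=0$.
>
> For $t=0,\dots,T-1$:
>
> 1. Set $F_t^0=\iota_0$ and $e_t^0=\iota_0\phi_t^0$.
> 2. For $\tau=1,\dots,b$, set
> $$F_t^\tau=\gamma\rho_t^{\tau-1}F_t^{\tau-1}+\iota_\tau,\qquad e_t^\tau=\gamma\lambda\rho_t^{\tau-1}e_t^{\tau-1}+\big(\lambda\iota_\tau+(1-\lambda)F_t^\tau\big)\phi_t^\tau .$$
> 3. Set $\theta_{t+1}=\Pi_\Theta\big(\theta_t-\eta_t\widehat{\mathcal T}_t(\theta_t)\big)$, where
> $$\widehat{\mathcal T}_t(\theta)=\rho_t^b\big((\phi_t^b-\gamma\phi_t^{b+1})^\top\theta-r_t^b\big)e_t^b .$$

The interests are determined by a set $K$ that describes the target chain.

**Definition 1 (Spectral region and exponent).** A *spectral region* is a compact convex set $K\subseteq\overline{\mathbb D}$ that is symmetric about the real axis, contains $0$, and has more than one point. Suppose $\gamma^2\rho_{max}>1$, so that $1<x_0<R$. Let $u$ be the harmonic function on $G=\{|x|<R\}\setminus K$ with boundary values $0$ on $K$ and $1$ on $\{|x|=R\}$. The *exponent* of $K$ is
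$$\omega=\omega_K=u(1/\gamma)\in(0,1).$$

The domain $G$ is doubly connected. Hence there is a conformal map $\Psi$ from $G$ onto an annulus $\{1<|z|<e^\ell\}$ with $|\Psi|=e^{\ell u}$.

**Choice of the interests.** If $\gamma^2\rho_{max}>1$, let $N=\lceil\log T/(2\ell)\rceil$ and $D=\lceil\log T/\log\rho_{max}\rceil$, and define
$$H(x)=\frac{(x-1)(x-\lambda)}{(x_0-1)(x_0-\lambda)}\left(\frac{\Psi(x)}{\Psi(x_0)}\right)^{N},\qquad w_k=\mathrm{Re}\,\frac1{2\pi\mathrm i}\oint_{|x|=r}\frac{1-H(x)}{1-\gamma x}\,\frac{dx}{x^{k+1}} . \tag{3}$$
Since $H(x_0)=1$, the singularity at $x_0$ is removable, and every $r\in(1,R)$ gives the same value.

If $\gamma^2\rho_{max}\le1$, let $w_k=\gamma^k$ and $D=\lceil\log T/\log(1/\gamma)\rceil$.

In both cases, with $\chi$ the mixing rate in Assumption 2, set
$$b=D+\left\lceil\frac{\log T}{\log(1/\chi)}\right\rceil,\qquad \iota_{b-k}=\begin{cases}\gamma^{-k}w_k,&0\le k\le D,\\0,&D<k\le b.\end{cases} \tag{4}$$
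These $\mathcal O(\log T)$ numbers do not depend on the data. The initial zero interests give the behavior chain time to mix.

## 4 Finite-Time Analysis of SPER-ETD

### 4.1 Technical Assumptions

**Assumption 1 (Coverage).** For all $s$ and $a$, $\pi(a|s)\le\rho_{max}\,\mu(a|s)$.

**Assumption 2 (Geometric ergodicity).** We have $d_\mu>0$. There are $C_M\ge0$ and $\chi\in(0,1)$ such that $\|\mathbb P_\mu(s_t=\cdot\mid s_0=s)-d_\mu\|_1\le C_M\chi^t$ for all $s$ and $t$.

**Assumption 3 (Spectral region).** The matrix $P_\pi$ has a stationary distribution $\nu>0$ with $\sum_sd_\mu(s)^2/\nu(s)\le C_\nu^2$, and
$$\langle P_\pi y,y\rangle_\nu\in K\quad\text{whenever }\ \nu^\top y=0\ \text{ and }\ \|y\|_\nu=1 .$$

The first two assumptions are the conditions used by Guan et al. (2022). In the third, the numerical range condition with $K=[-1,1]$ says exactly that the target chain is reversible. For $K=\overline{\mathbb D}$, the upper bounds below hold without Assumption 3, with $C_\nu$ replaced by $1$.

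### 4.2 Finite-time Analysis of SPER-ETD($\lambda$)

We first bound the bias and the variance of one update. Throughout, $T\ge3$ and the interests are given by (4).

**Proposition 1 (Bias bound).** *Under Assumptions 1–3, if $\gamma^2\rho_{max}>1$, then for every $\theta\in\Theta$,*
$$\left\|\mathbb E[\widehat{\mathcal T}_t(\theta)\mid\mathcal F_{t-1}]-\mathcal T(\theta)\right\|_2\le\frac{CB(C_\nu+C_M)\log^4T}{(1-\gamma)^5(\gamma R-1)}\;T^{-\omega/2}.$$

**Proposition 2 (Variance bound).** *Under Assumption 1, if $\gamma^2\rho_{max}>1$, then for every $\theta\in\Theta$,*
$$\mathbb E\big[\|\widehat{\mathcal T}_t(\theta)\|_2^2\mid\mathcal F_{t-1}\big]\le\frac{CB^2\log^2T}{(1-\gamma)^4(\gamma R-1)^2}\;T^{1-\omega}.$$

After averaging over $T$ updates, the variance has the same polynomial order as the squared bias.

**Theorem 1.** *Under Assumptions 1–3, run Algorithm 1 with $\eta_t=2/(\mu_\lambda(t+2))$. For every $\lambda\in[0,1]$ the following hold.*

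*(a) If $\gamma^2\rho_{max}\le1$, then $\mathbb E\|\theta_T-\theta^*\|_2^2=\mathcal O(\log^2T/T)$. This case does not need Assumption 3.*

*(b) If $\gamma^2\rho_{max}>1$, then*
$$\mathbb E\|\theta_T-\theta^*\|_2^2\le\frac{CB^2(C_\nu+C_M)^2\log^8T}{\mu_\lambda^2(1-\gamma)^{10}(\gamma R-1)^2}\;T^{-\omega}.$$

*The algorithm uses $n=T(b+1)=\mathcal O(T\log T)$ transitions. It therefore reaches mean squared error $\epsilon$ with $\tilde{\mathcal O}(1/\epsilon)$ samples in case (a) and $\tilde{\mathcal O}(\epsilon^{-1/\omega})$ samples in case (b).*

**Bias and variance tradeoff.** The bias is governed by the size of $H$ near $K$, which is of order $e^{-N\ell\omega}$. The standard deviation is governed by its size on the outer circle, which is of order $e^{N\ell(1-\omega)}$. Up to logarithmic factors, the error is
$$\underbrace{e^{-2N\ell\omega}}_{\text{bias}}+\underbrace{e^{2N\ell(1-\omega)}/T}_{\text{variance}} .$$
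The two terms agree when $e^{2N\ell}=T$.

**Impact of the sign of the interests.** A component $g_k=x^k$, coming from an eigenvalue $x$, is estimated with bias $\sum_kw_kx^k-(1-\gamma x)^{-1}$. The variance bound is a multiple of $(\sum_k|w_k|R^k)^2$. With nonnegative weights, this tradeoff gives an exponent of only $\mathcal O(1-\gamma)$, even for real eigenvalues.

**Proposition 3.** *Let $s=1/\gamma-1$ satisfy $1+2s\le\min\{2,R\}$. If $p$ is a polynomial with nonnegative coefficients and $p(R)\le\sqrt T$, then*
$$\max_{x\in[0,1]}\left|p(x)-\frac1{1-\gamma x}\right|\ge7^{-4}\,T^{-8s/\log\rho_{max}}.$$

**Unknown spectral region.** Runs for different regions can be combined in the spirit of Lepski (1991).

**Corollary 1.** *Let Assumptions 1–2 hold with $\gamma^2\rho_{max}>1$. Fix $C_\nu\ge1$ and spectral regions $K_1\subseteq\dots\subseteq K_J=\overline{\mathbb D}$. There is one estimator whose mean squared error is $\tilde{\mathcal O}(n^{-\omega_{K_j}})$ for every $j$ such that Assumption 3 holds with $K_j$. The bound for $j=J$ holds without Assumption 3.*

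### 4.3 Minimax Lower Bound

The lower bound needs Markov chains that have prescribed eigenvalues in $K$ and no nontrivial eigenvalue outside $K$. The following condition lets us construct them.

**Definition 2.** A spectral region is *power-closed* if it equals $\beta K_0$, where $\beta\in(0,1]$ and $K_0$ is a spectral region that contains $1$ and all positive integer powers of its elements.

Let $\mathfrak M_K$ be the class of finite instances, with any number of states, such that:

- $\phi\equiv1$ and $r_{max}=1$;
- Assumptions 1–3 hold with $C_M=2$ and $\chi=1/\rho_{max}$;
- $\frac12\le d_\mu(s)/\nu(s)\le\frac32$ for every $s$.

On this class one may take $\mu_\lambda=1$, $C_\nu^2=3/2$ and $B_\theta=1/(1-\gamma)$, so Theorem 1 applies uniformly.

**Theorem 2.** *Let $K$ be power-closed and $\gamma^2\rho_{max}>1$. Put $\Delta=\min\{x_0-1,R-x_0\}$. There is $c>0$, depending only on $\rho_{max}$, such that for every $n\ge3$ and $\lambda\in[0,1]$,*
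$$\inf_{\hat\theta}\ \sup_{\mathfrak M_K}\ \mathbb E|\hat\theta-\theta^*|^2\ \ge\ \frac{c\,\Delta^3}{\log^2n}\;n^{-\omega}.$$
*The infimum is over all estimators that know $\pi$, $\mu$ and $K$ and observe the states, actions and rewards of $n$ transitions.*

Together, Theorems 1 and 2 show that **the minimax risk is $n^{-\omega_K}$ up to logarithmic factors.** Since $\omega_K<1$, the rate $\tilde{\mathcal O}(1/n)$ is attainable on $\mathfrak M_K$ if and only if $\gamma^2\rho_{max}\le1$. Reversibility and a spectral gap improve the exponent above this threshold, but they do not move the threshold.

The number of states in the hard instances grows with $n$. The theorem concerns guarantees that are uniform in $|\mathcal S|$, and does not limit the eventual rate on one fixed finite problem.

## 5 Examples

**Proposition 4.** *Let $\gamma^2\rho_{max}>1$ and $\beta\in(0,1]$.*

*(a) (Disc) For $K=\beta\overline{\mathbb D}$,*
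$$\omega=\frac{\log(1/(\gamma\beta))}{\log(R/\beta)}.$$

*(b) (Reversible chains) For $K=[-\beta,\beta]$,*
$$\frac{\operatorname{arcosh}(1/(\gamma\beta))}{\operatorname{arsinh}(R/\beta)}\le\omega\le\frac{\operatorname{arcosh}(1/(\gamma\beta))}{\operatorname{arcosh}(R/\beta)} .$$

*(c) (Sectorial chains) Suppose that near $1$ the set $K$ coincides with the sector $\{|\mathrm{Im}\,x|\le(1-\mathrm{Re}\,x)\tan\alpha,\ \mathrm{Re}\,x\le1\}$, where $0\le\alpha<\pi/2$. For fixed $K$ and $\rho_{max}$, as $\gamma\to1$,*
$$\omega=\Theta\big((1-\gamma)^{\pi/(2\pi-2\alpha)}\big).$$

*The sets in (a) and (b) are power-closed. So is the Stolz region $\mathrm{conv}(\{1\}\cup(\sin\alpha)\overline{\mathbb D})$, which satisfies (c).*

The table evaluates the degree of the sample complexity in $1/\epsilon$ at $\rho_{max}=6.3$.

| Guarantee | $\gamma=0.99$ | $\gamma=0.999$ |
|---|---|---|
| PER-ETD(0) (Guan et al., 2022) | at least 182 | at least 1838 |
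| Optimal, arbitrary target chain | 91.6 | 919.8 |
| Optimal, $K=[-1,1]$ | between 11.0 and 11.7 | between 35 and 37 |

**Dependence on the horizon.** Write $\mathsf H=1/(1-\gamma)$ and fix $\rho_{max}>1$. The prefactors in both theorems are polynomial in $\mathsf H$, and logarithms can be absorbed using $\log^jT\le(2j/\omega)^jT^{\omega/2}$. Hence, for large $\mathsf H$ and $\epsilon$ below a fixed inverse polynomial of $\mathsf H$, the sample complexity is
$$\epsilon^{-\Theta(\sqrt{\mathsf H})}\ \text{ on }\mathfrak M_{[-1,1]},\qquad\epsilon^{-\Theta(\mathsf H)}\ \text{ on }\mathfrak M_{\overline{\mathbb D}} .$$

**Softmax policies with undoable moves.** Suppose the actions move along the edges of a connected undirected graph, and $\pi$ selects a neighbor $s'$ with probability proportional to $e^{U(s')}$. The stationary flow on an edge is proportional to $e^{U(s)+U(s')}$, so the chain is reversible for every $U$. For the uniform behavior policy one can take $C_\nu=e^{\max U-\min U}$, whatever the size of the graph.

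**Short cycles.** Suppose the stationary flow of $P_\pi$ is a nonnegative combination of directed cycles of length at most $L$, where $L\ge2$. This is a standard source of sector conditions (Komorowski et al., 2012). The quotient $\langle P_\pi y,y\rangle_\nu/\|y\|_\nu^2$ is an average of the same quotients for cyclic shifts, and a shift of length $l$ has its numerical range in the convex hull of the $l$-th roots of unity. So (c) applies with $\alpha=\pi/2-\pi/L$, and Theorem 1 gives degree $\mathcal O(\mathsf H^{L/(L+2)})$.

## 6 Conclusion

For power-closed spectral regions, the minimax exponent for learning the emphatic fixed point is a harmonic measure, and a restarted trace with signed interests attains it. Reversibility reduces the degree of the sample complexity from the order of the horizon to its square root. We have not determined the exact logarithmic factors, or the exact exponent for regions that are not power-closed. The results are theoretical, and we have not tested the method at practical sample sizes.

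# Supplementary Materials

## A Supporting Lemmas

We abbreviate $P=P_\pi$. Besides the maximum principle, we use three classical facts (Ransford, 1995).

- *Harnack's inequality.* If $u>0$ is harmonic on $\{|x-x_0|<\Delta\}$ and $|x_1-x_0|=t\Delta$ with $t<1$, then $u(x_1)\le\frac{1+t}{1-t}u(x_0)$.
- *Two-constants theorem.* Let a polynomial $h$ satisfy $|h|\le A$ on a bounded domain, and $|h|\le\varepsilon$ on a boundary set of harmonic measure $c_0$ at $x_0$. Then $|h(x_0)|\le\varepsilon^{c_0}A^{1-c_0}$.
- *Green function of a segment.* The function
$$\mathfrak g_{y,y'}(x)=\operatorname{arcosh}\frac{|x-y|+|x-y'|}{|y-y'|}$$
vanishes on $[y,y']$ and is harmonic elsewhere. If $[y,y']\subseteq\overline{\mathbb D}$, then $\mathfrak g_{y,y'}(x)\ge\log|x|$.

The first lemma is a quantitative form of the stability argument of Sutton et al. (2016).

**Lemma 1.** *Inequality (1) holds with $\mu_\lambda=\frac12\lambda_{min}(\Phi^\top\mathrm{diag}(d_\mu)\Phi)$.*

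*Proof.* Write $(I-\gamma\lambda P)^{-1}(I-\gamma P)=I-Z$, where $Z=\gamma(1-\lambda)P(I-\gamma\lambda P)^{-1}$. The matrix $Z$ is nonnegative, with row sums at most $1$. Since $m^\top=d_\mu^\top(I-\gamma P)^{-1}(I-\gamma\lambda P)$, we have $m^\top Z=m^\top-d_\mu^\top$. For real $y$, the inequality $2y(s)y(s')\le y(s)^2+y(s')^2$ gives
$$y^\top MZy\le\tfrac12\sum_sm(s)y(s)^2+\tfrac12\sum_s\big(m(s)-d_\mu(s)\big)y(s)^2 .$$
Thus $y^\top M(I-Z)y\ge\frac12\sum_sd_\mu(s)y(s)^2$. Take $y=\Phi(\theta-\theta^*)$. ∎

**Lemma 2 (Lag expansion).** *For $\theta\in\Theta$ we have $\|g_k(\theta)\|_2\le B$. Define $\mathcal G(x)=\sum_{k\ge0}g_k(\theta)x^{-k-1}$ for $|x|>1$. For $z\in\mathbb C^d$ and $E_z=\mathrm{diag}(\Phi z)$,*
$$z^\top\mathcal G(x)=d_\mu^\top\big[\lambda I+(1-\lambda)x(xI-P)^{-1}\big]E_z\,(xI-\lambda P)^{-1}v_\theta . \tag{5}$$
*Moreover, (2) holds. If $\phi\equiv1$, then $\mathcal T(\theta)=\theta-d_\mu^\top V_\pi$.*

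*Proof.* The coefficients in $\psi$ are nonnegative and sum to $1$, so $\|\psi\|_2\le B_\phi$. Also $\|v_\theta\|_\infty\le B/B_\phi$. This gives the first claim. By the Markov property,
$$z^\top g_k=\lambda\,d_\mu^\top E_z(\lambda P)^kv_\theta+(1-\lambda)\sum_{j=0}^kd_\mu^\top P^jE_z(\lambda P)^{k-j}v_\theta .$$
Multiplying by $x^{-k-1}$ and summing gives (5). At $x=x_0$, (5) says that $x_0\mathcal G(x_0)=\mathcal T(\theta)$, which is (2). If $\phi\equiv1$, then $g_k=(1-\gamma)\theta-d_\mu^\top P^kr_\pi$, and the last claim follows from (2). ∎

**Lemma 3 (Analytic continuation).** *Under Assumption 3, the function $\widetilde{\mathcal G}(x)=(x-1)(x-\lambda)\mathcal G(x)$ extends analytically to $\mathbb C\setminus K$. If $\mathrm{dist}(x,K)=\zeta\in(0,1]$, then*
$$\|\widetilde{\mathcal G}(x)\|_2\le18\,C_\nu B/\zeta^2 .$$
*For $K=\overline{\mathbb D}$ this holds with $C_\nu=1$ and without Assumption 3.*

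*Proof.* The constants and the functions of $\nu$-mean zero are orthogonal, and both subspaces are invariant under $P$. For $y$ of mean zero,
$$\|(xI-P)y\|_\nu\|y\|_\nu\ge|\langle(xI-P)y,y\rangle_\nu|\ge\mathrm{dist}(x,K)\|y\|_\nu^2 .$$
The same holds for $\lambda P$, because $\lambda K\subseteq K$. On the constants, both $(x-1)(xI-P)^{-1}$ and $(x-\lambda)(xI-\lambda P)^{-1}$ act as the identity. Hence both operators extend analytically to $\mathbb C\setminus K$.

If $\mathrm{dist}(x,K)=\zeta\le1$, then $|x|\le2$, and both operators have norm at most $3/\zeta$. So $(x-1)$ times the bracket in (5) has norm at most $6/\zeta$. For a unit vector $z$, we also have $\|E_z\|_\nu\le B_\phi$, $\|v_\theta\|_\nu\le B/B_\phi$, and $|d_\mu^\top y|\le C_\nu\|y\|_\nu$ for all $y$. Multiplying these bounds proves the claim.

If $K=\overline{\mathbb D}$, the defining series gives $\|\mathcal G(x)\|_2\le B/\zeta$, and hence $\|\widetilde{\mathcal G}(x)\|_2\le9B/\zeta$. ∎

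**Lemma 4.** *For $x\in G$, we have $u(x)\le C\sqrt{\mathrm{dist}(x,K)}$.*

*Proof.* Let $y\in K$ be nearest to $x$. Choose $y'\in K$ with $|y-y'|\ge\frac12\mathrm{diam}K$. By convexity $[y,y']\subseteq K$. The function $\mathfrak g_{y,y'}/\log R$ is harmonic on $G$ and at least $u$ on its boundary, so it dominates $u$. Finally,
$$\mathfrak g_{y,y'}(x)\le\operatorname{arcosh}\Big(1+\frac{2|x-y|}{|y-y'|}\Big)\le2\sqrt{\frac{|x-y|}{|y-y'|}} .\qquad∎$$

**Lemma 5 (Size of the weights).** *The weights (3) satisfy $|w_k|\le WR^{-k}$ for all $k\ge0$, where*
$$W=\frac{C\,T^{(1-\omega)/2}}{(1-\gamma)^2(\gamma R-1)} .$$

*Proof.* We have $x_0-\lambda\ge x_0-1\ge1-\gamma$ and $\sqrt T\le e^{N\ell}\le e^\ell\sqrt T$. Since $u\le1$, every $x\in G$ satisfies
$$|H(x)|\le(R+1)^2(1-\gamma)^{-2}e^{\ell}\,T^{(1-\omega)/2}.$$
On a circle of radius $r>x_0$ we have $|1-\gamma x|\ge\gamma r-1$. Insert these bounds in (3) and let $r\uparrow R$. ∎

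## B Proofs of Propositions and Theorem for SPER-ETD

### B.1 Proof of Proposition 1

Unrolling the recursions of Algorithm 1 gives
$$F_t^j=\sum_{\tau\le j}\iota_\tau\gamma^{j-\tau}\prod_{l=\tau}^{j-1}\rho_t^l,\qquad e_t^b=\sum_{j\le b}(\gamma\lambda)^{b-j}\Big(\prod_{l=j}^{b-1}\rho_t^l\Big)\big(\lambda\iota_j+(1-\lambda)F_t^j\big)\phi_t^j .$$
Collecting the coefficient of $\iota_{b-k}$ and using (4), we obtain
$$\widehat{\mathcal T}_t(\theta)=\sum_{k=0}^Dw_k\Big(\prod_{l=b-k}^b\rho_t^l\Big)\psi(s_t^{b-k},\dots,s_t^b)\big((\phi_t^b-\gamma\phi_t^{b+1})^\top\theta-r_t^b\big). \tag{6}$$
The product of ratios changes the policy from $\mu$ to $\pi$. So the conditional mean of the $k$-th term is $w_kg_k(\theta)$, except that the initial law $d_\mu$ is replaced by the conditional law of $s_t^{b-k}$. These two laws are within $C_M\chi^{b-D}\le C_M/T$ in $\ell_1$. Therefore
$$\left\|\mathbb E[\widehat{\mathcal T}_t(\theta)\mid\mathcal F_{t-1}]-\mathcal T(\theta)\right\|_2\le\frac{BC_M}T\sum_{k\le D}|w_k|+B\sum_{k>D}|w_k|+\Big\|\sum_{k\ge0}(\gamma^k-w_k)g_k\Big\|_2 . \tag{7}$$
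By Lemma 5 and $R^{-D}\le T^{-1/2}$, the first two terms sum to at most $CB(1+C_M)WT^{-1/2}$.

For the third term, put $\zeta=(1-\gamma)/(2N^2)$ and choose $r\in(1+\zeta,x_0)$. Then
$$\gamma^k=\frac1{2\pi\mathrm i}\oint_{|x|=r}\frac{x^{-k-1}}{1-\gamma x}\,dx .$$
The series for $\mathcal G$ converges uniformly on this circle, and the $g_k$ are real. Thus
$$\sum_{k\ge0}(\gamma^k-w_k)g_k=\mathrm{Re}\,\frac1{2\pi\mathrm i}\oint_{|x|=r}\frac{(\Psi(x)/\Psi(x_0))^N\,\widetilde{\mathcal G}(x)}{(x_0-1)(x_0-\lambda)(1-\gamma x)}\,dx .$$
By Lemma 3 the integrand is analytic on $\{|x|<x_0\}\setminus K$. We may therefore move the contour to $\Gamma=\{x:\mathrm{dist}(x,K)=\zeta\}$. This is a convex curve inside the disc of radius $1+\zeta$, so its length is at most $4\pi$. On $\Gamma$ we have:

- $|1-\gamma x|\ge(1-\gamma)/2$;
- $|\Psi(x)/\Psi(x_0)|^N=e^{N\ell(u(x)-\omega)}\le CT^{-\omega/2}$, by Lemma 4 and $N\sqrt\zeta\le1$;
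- $\|\widetilde{\mathcal G}(x)\|_2\le72\,C_\nu BN^4(1-\gamma)^{-2}$, by Lemma 3.

Hence the third term in (7) is at most $CC_\nu BN^4(1-\gamma)^{-5}T^{-\omega/2}$. The proposition follows, since $N\le C\log T$, $C_\nu\ge1$ and $\gamma R-1\le R$. ∎

### B.2 Proof of Proposition 2

At every state, $\sum_a\pi(a|s)^2/\mu(a|s)\le\rho_{max}$. By successive conditioning, a product of $k+1$ consecutive ratios has conditional second moment at most $R^{2(k+1)}$. Minkowski's inequality applied to (6) gives
$$\mathbb E\big[\|\widehat{\mathcal T}_t(\theta)\|_2^2\mid\mathcal F_{t-1}\big]\le B^2R^2\Big(\sum_{k=0}^D|w_k|R^k\Big)^2. \tag{8}$$
By Lemma 5 the sum is at most $(D+1)W$, and $D+1\le C\log T$. ∎

### B.3 Proof of Theorem 1

Let $\mathsf b$ and $\mathsf v$ bound the conditional bias and the conditional second moment of $\widehat{\mathcal T}_t(\theta)$, uniformly over $\Theta$. Put $\mathcal E_t=\mathbb E\|\theta_t-\theta^*\|_2^2$. The projection is nonexpansive and $\theta_t$ is $\mathcal F_{t-1}$-measurable. Using (1) and $2\mathsf b\,y\le\mu_\lambda y^2+\mathsf b^2/\mu_\lambda$, we get
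$$\mathcal E_{t+1}\le(1-\mu_\lambda\eta_t)\mathcal E_t+\eta_t\mathsf b^2/\mu_\lambda+\eta_t^2\mathsf v .$$
Multiplying by $(t+1)(t+2)$ gives
$$(t+1)(t+2)\mathcal E_{t+1}\le t(t+1)\mathcal E_t+\frac{2(t+1)\mathsf b^2+4\mathsf v}{\mu_\lambda^2}.$$
Summing over $t<T$ yields
$$\mathcal E_T\le\mu_\lambda^{-2}\big(\mathsf b^2+4\mathsf v/T\big).$$

Case (b) now follows from Propositions 1 and 2.

In case (a), inequalities (7) and (8) hold with $w_k=\gamma^k$, and the last term of (7) vanishes. Since $\gamma^D\le1/T$ and $\gamma R\le1$, we may take
$$\mathsf b=\frac{B(1+C_M)}{(1-\gamma)T},\qquad\mathsf v=B^2R^2(D+1)^2 .\qquad∎$$

### B.4 Proof of Proposition 3

Let $h(x)=1-(1-\gamma x)p(x)$ and $\varepsilon=\max_{[0,1]}|h|$. The maximum in the proposition is at least $\varepsilon$, so we may assume $\varepsilon\le1$. Then $p(1)\le2/(1-\gamma)$.

Write $1+2s=R^\vartheta$ with $\vartheta\le1$. The coefficients of $p$ are nonnegative, so Hölder's inequality gives
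$$\max_{|x|\le1+2s}|p(x)|=p(R^\vartheta)\le p(1)^{1-\vartheta}p(R)^\vartheta\le\frac{2}{1-\gamma}\,T^{2s/\log\rho_{max}} .$$
On the disc $\{|x-1|\le2s\}$ we have $|1-\gamma x|\le3(1-\gamma)$. Hence $|h|\le A:=7\,T^{2s/\log\rho_{max}}$ there.

Remove the slit $[1-2s,1]$ from this disc. A square root maps the slit disc to a half-disc, and shows that the slit has harmonic measure $1-\frac4\pi\arctan(1/\sqrt2)>\frac15$ at $x_0=1+s$. Since $h(x_0)=1$, the two-constants theorem gives $1\le\varepsilon^{1/5}A^{4/5}$. Thus $\varepsilon\ge A^{-4}$. ∎

### B.5 Proof of Corollary 1

We use the confidence boosting device of Nemirovski and Yudin (1983). Let $q=\lceil8\log n\rceil$, and split the trajectory into $Jq$ equal stretches. Run Algorithm 1 on $q$ stretches for each $K_j$. Let $\epsilon_j^2=\tilde{\mathcal O}(n^{-\omega_{K_j}})$ be the bound of Theorem 1 for these runs. Let $\hat\theta_j$ be an output within $4\epsilon_j$ of more than half of the $q$ outputs, or any output if there is no such point.

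Suppose Theorem 1 applies to $K_j$. It holds from every starting state, so by Markov's inequality each output is within $2\epsilon_j$ of $\theta^*$ with conditional probability at least $3/4$. By the Azuma–Hoeffding inequality, more than half of the outputs are this close, except with probability $e^{-q/8}\le1/n$. On that event a qualifying output exists. Two majorities intersect, so $\|\hat\theta_j-\theta^*\|_2\le6\epsilon_j$.

Start from $0$. Project successively onto the balls of radius $6\epsilon_j$ around $\hat\theta_j$, for $j=1,\dots,J$, and finally onto $\Theta$.

If Theorem 1 applies to $K_j$, it applies to all later regions. So with probability at least $1-J/n$, the balls numbered $j,\dots,J$ all contain $\theta^*$. The error after the $j$-th projection is then at most $12\epsilon_j$, and later projections cannot increase it. The mean squared error is at most $144\epsilon_j^2+4B_\theta^2J/n$. ∎

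## C Proof of Theorem 2

We first construct a measure on $K$ whose low moments are small but whose discounted sum of moments is large. We then realize it in a Markov decision process. Write $\rho=\rho_{max}$.

### C.1 An Extremal Measure

**Lemma 6.** *Let $x_1\in(1,R)$, $a\in[0,1/\rho]$ and $\delta\in(0,1]$. Put*
$$Q(x)=(1-x/x_1)(1-ax),\qquad\Lambda=\sqrt{\frac{R+x_1}{R-x_1}} .$$
*There are an integer $J\ge2$ and a finitely supported complex measure $\sigma$ on $(1-1/J)K$, of total variation at most $1$, such that*
$$\sum_{k\ge0}\rho^{-k}\Big|\int x^k\,d\sigma\Big|^2\le2\delta^2,\qquad\mathrm{Re}\int\frac{d\sigma}{Q}\ge\frac{\delta^{u(x_1)}}{10R\Lambda}. \tag{9}$$

*Proof.* For a polynomial $p=\sum_kp_kx^k$, let $\|p\|_R^2=\sum_k|p_k|^2\rho^k$. This is the mean of $|p|^2$ on the circle of radius $R$. Let $\|\cdot\|_K$ be the supremum norm on $K$. On the continuous complex functions on $K$, define the seminorm
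$$\mathcal N(f)=\inf_p\big\{\|f-p\|_K+\delta\|p\|_R\big\}.$$

*A lower bound on $\mathcal N(1/Q)$.* Fix $p$ and let $h=1-Qp$, so that $h(x_1)=1$. The function $|h|^2\delta^{2u}$ is subharmonic on $G$, because its logarithm is. Let $\mathcal P$ be the Poisson integral of $|h|^2$ in the disc of radius $R$. On the boundary of $G$,
$$|h|^2\delta^{2u}\le\|h\|_K^2+\delta^2\mathcal P .$$
By the maximum principle this also holds at $x_1$. The Poisson kernel at $x_1$ is at most $\Lambda^2$, so
$$\delta^{u(x_1)}\le\|h\|_K+\delta\Lambda\|h\|_R .$$
We have $|Q|\le4$ on $K$ and $|Q|\le4R$ on the outer circle. Hence
$$\delta^{u(x_1)}\le4\|1/Q-p\|_K+4R\Lambda\delta\|p\|_R+\Lambda\delta .$$
Evaluation at $0\in K$ gives
$$\delta\le|1-p_0|+\delta|p_0|\le\|1/Q-p\|_K+\delta\|p\|_R .$$
Combining the last two displays, $\mathcal N(1/Q)\ge\delta^{u(x_1)}/(5R\Lambda)$.

*Duality.* By the Hahn–Banach theorem there is a linear functional $\mathcal L$ with $|\mathcal L|\le\mathcal N$ and $\mathcal L(1/Q)=\mathcal N(1/Q)$. Since $\mathcal N\le\|\cdot\|_K$, it is integration against a measure $\sigma_0$ of total variation at most $1$. Since $|\mathcal L(p)|\le\delta\|p\|_R$ for every polynomial $p$,
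$$\sum_k\rho^{-k}\Big|\int x^k\,d\sigma_0\Big|^2\le\delta^2 .$$

*Discretization.* Move each point of $K$ to a nearest point of a finite $(1/J)$-net of $K$, and then multiply by $1-1/J$. Let $\sigma$ be the image of $\sigma_0$. Each point moves by at most $2/J$, so the $k$-th moment changes by at most $2k/J$. The series $\sum_kk^2\rho^{-k}$ converges, and $1/Q$ is uniformly continuous on $K$. Therefore (9) holds for large $J$. ∎

We apply the lemma with
$$\delta=n^{-1/2},\qquad x_1=x_0+\frac{\Delta}{2\log n},\qquad\kappa=1-\frac{x_0}{x_1},\qquad a=\frac{1-\kappa}\rho .$$
The open disc of radius $\Delta$ around $x_0$ lies in $G$. Harnack's inequality therefore gives $u(x_1)\le\omega+2/\log n$. Consequently
$$\delta^{u(x_1)}\ge e^{-1}n^{-\omega/2},\qquad\kappa\ge\frac{\Delta}{2R\log n},\qquad\Lambda^2\le\frac{4R}\Delta . \tag{10}$$
Write the resulting measure as $\sigma=\sum_j\nu_jc_j\delta_{z_j}$, where $\delta_{z_j}$ is a point mass, $\nu_j>0$, $\sum_j\nu_j=1$ and $|c_j|\le1$. Since $K=\beta K_0$, each atom has the form $z_j=\beta(1-1/J)y_j$ with $y_j\in K_0$.

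### C.2 The Hard Instances

**Latent chain.** A latent state is a pair $h=(j,\varphi)$, where $\varphi$ is one of $2J$ equally spaced angles $0,\pi/J,\dots$. Let $\bar\nu(j,\varphi)=\nu_j/(2J)$.

For $0\le l<J$, put $\xi_j(l)=(1-l/J)y_j^l$ and $\xi_j(-l)=\overline{\xi_j(l)}$. Let $P_0$ keep $j$ fixed and add the angle $\varphi'$ with probability
$$\frac1{2J}\sum_{|l|<J}\xi_j(l)e^{-\mathrm il\varphi'} .$$
The sum is a Fejér mean of the Poisson kernel at $y_j$, or of a point mass if $|y_j|=1$. It is therefore nonnegative, and the probabilities add up to $\xi_j(0)=1$.

The functions $e^{\mathrm il\varphi}$, restricted to one block $j$, form an orthogonal eigenbasis of $P_0$ in $L_2(\bar\nu)$. The eigenvalue is $\xi_j(l)$ for $|l|<J$ and $0$ for $l=J$. All of these lie in $K_0$, because $K_0$ is convex, symmetric, closed under powers, and contains $0$ and $1$. So the numerical range of $P_0$ lies in $K_0$.

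Define
$$\bar P=\beta P_0+(1-\beta)\mathbf 1\bar\nu^\top,\qquad q(h)=\bar\nu(h)\big(1+\tfrac12\cos\varphi\big),\qquad\bar r(h)=\tfrac12\mathrm{Re}(c_je^{\mathrm i\varphi}).$$
The function $e^{\mathrm i\varphi}$ on block $j$ is an eigenfunction of $\bar P$ with eigenvalue $z_j$. Hence
$$\bar\nu^\top\bar P^k\bar r=0,\qquad\alpha_k:=q^\top\bar P^k\bar r=\tfrac18\mathrm{Re}\int x^k\,d\sigma . \tag{11}$$

**States and actions.** Fix a sign $\varsigma\in\{\pm1\}$ and let $L=2n(n+1)$. A state is a triple $(h,Y,i)$ with $Y\in\{\pm1\}$ and $i\in\{1,\dots,L\}$. At every step, once the latent state $h$ is drawn, $Y$ is drawn afresh with mean $\varsigma\bar r(h)$, and $i$ is drawn uniformly and independently. The initial latent state has law $\bar\nu$. There are three actions.

| Action | Next latent state | Reward | Probability under $\pi$ | Probability under $\mu$ |
|---|---|---|---|---|
| go | $\bar P(h,\cdot)$ | $0$ | $1-\kappa$ | $(1-\kappa)/\rho$ |
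| pay | $\bar\nu$ | $Y$ | $\kappa$ | $\kappa/\rho$ |
| reset | $q$ | $0$ | $0$ | $1-1/\rho$ |

Finally, the states are named by a bijection with $\{1,\dots,|\mathcal S|\}$. The learner sees the names. Each sign and each bijection define one instance.

**Membership in $\mathfrak M_K$.** The importance ratios are $\rho$, $\rho$ and $0$, so Assumption 1 holds. The reset action makes the behavior chain contract $\ell_1$ distances between distributions by the factor $1/\rho$. This gives the mixing bound with $C_M=2$ and $\chi=1/\rho$.

The latent target chain is $\bar P_\pi=(1-\kappa)\bar P+\kappa\mathbf 1\bar\nu^\top$. It has stationary law $\bar\nu$, and it equals $(1-\kappa)\beta P_0$ on functions of mean zero. Let $\nu>0$ be the law of $(h,Y,i)$ when $h\sim\bar\nu$. For a function $y$ on states, put $\bar y=\mathbb E_\nu[y\mid h]$. Then
$$\langle P_\pi y,y\rangle_\nu=\langle\bar P_\pi\bar y,\bar y\rangle_{\bar\nu},\qquad\|\bar y\|_{\bar\nu}\le\|y\|_\nu .$$
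If $y$ has mean zero and norm one, this inner product lies in $tK\subseteq K$ for some $t\in[0,1]$.

The latent stationary law under $\mu$ is
$$\bar d^{\,\top}=(1-1/\rho)\,q^\top(I-\bar P_\pi/\rho)^{-1}.$$
The bounds $\frac12\bar\nu\le q\le\frac32\bar\nu$ are preserved by $\bar P_\pi$, so $\frac12\le d_\mu/\nu\le\frac32$. Thus every instance belongs to $\mathfrak M_K$.

### C.3 Separation of the Fixed Points

By Lemma 2, for every $\lambda$ and every naming of the states,
$$\theta^*=d_\mu^\top V_\pi=\varsigma\kappa(1-1/\rho)\,q^\top(I-\bar P_\pi/\rho)^{-1}(I-\gamma\bar P_\pi)^{-1}\bar r .$$
The eigenfunctions that make up $\bar r$ have eigenvalues $(1-\kappa)z_j$ under $\bar P_\pi$, and $\gamma(1-\kappa)=1/x_1$. As in (11), it follows that $\theta^*=\varsigma\theta_+$, where
$$\theta_+=\frac{\kappa(1-1/\rho)}8\,\mathrm{Re}\int\frac{d\sigma}Q\ \ge\ \frac{c'\Delta^{3/2}}{\log n}\,n^{-\omega/2}. \tag{12}$$
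The inequality follows from (9) and (10), with $c'>0$ depending only on $\rho$.

### C.4 Indistinguishability

Draw the naming uniformly at random. Let $\mathbb P_\pm$ be the law of the observed trajectory for $\varsigma=\pm1$.

First consider only the actions and rewards. The actions are i.i.d., with the same law under both signs. Condition on them. Each pay or reset action redraws the state, so the rewards at pay times are independent signs. By (11), a pay action that follows a reset and exactly $k$ go actions has mean reward $\varsigma\alpha_k$. Every other pay action has mean reward zero.

Since $|\alpha_k|\le1/8$, the Kullback–Leibler divergence between signs with means $\alpha_k$ and $-\alpha_k$ is
$$\alpha_k\log\frac{1+\alpha_k}{1-\alpha_k}\le4\alpha_k^2 .$$
At any given time, the pattern with $k$ go actions has probability at most $\rho^{-k}$. By (9) and (11), the total divergence is at most
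$$4n\sum_k\rho^{-k}\alpha_k^2\le4n\cdot\frac{2\delta^2}{64}=\frac18 .$$
By Pinsker's inequality, the two laws of the actions and rewards are within $1/4$ in total variation.

Next consider the state names. The indices $i_0,\dots,i_n$ are independent of the actions and rewards. They are distinct except with probability at most $n(n+1)/(2L)=1/4$. Given that they are distinct, the observed names form a uniformly random sequence of distinct names, independent of the actions and rewards. Hence
$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le\tfrac14+\tfrac14=\tfrac12 .$$

For any estimator, the worst-case risk is at least its average over signs and namings. That average is at least
$$\frac{\theta_+^2}2\Big(\mathbb P_+(\hat\theta\le0)+\mathbb P_-(\hat\theta>0)\Big)\ge\frac{\theta_+^2}2\big(1-\mathrm{TV}(\mathbb P_+,\mathbb P_-)\big)\ge\frac{\theta_+^2}4 .$$
Together with (12), this proves Theorem 2. ∎

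## D Proof of Proposition 4

(a) Here $u(x)=\log(|x|/\beta)/\log(R/\beta)$.

(b) On $|x|=R$ we have $2R\le|x-\beta|+|x+\beta|\le2\sqrt{R^2+\beta^2}$. So on this circle $\mathfrak g=\mathfrak g_{-\beta,\beta}$ lies between $\operatorname{arcosh}(R/\beta)$ and $\operatorname{arsinh}(R/\beta)$. The maximum principle gives
$$\frac{\mathfrak g}{\operatorname{arsinh}(R/\beta)}\le u\le\frac{\mathfrak g}{\operatorname{arcosh}(R/\beta)}\quad\text{on }G .$$
It remains to note that $\mathfrak g(x_0)=\operatorname{arcosh}(1/(\gamma\beta))$.

(c) Near $1$, the domain $G$ is the sector $\{|\arg(x-1)|<\pi-\alpha\}$. The map $z=(x-1)^{\pi/(2\pi-2\alpha)}$ sends it to a half-disc. There $u$ becomes a positive harmonic function that vanishes on the diameter. By Schwarz reflection it extends harmonically across the diameter, and by Hopf's lemma its inward derivative at $0$ is positive. Thus
$$u(1+s)\sim c\,s^{\pi/(2\pi-2\alpha)}\quad\text{as }s\downarrow0,$$
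for some $c>0$. The function $u$ does not depend on $\gamma$, so the claim follows with $s=1/\gamma-1$.

Finally, $\overline{\mathbb D}$, $[-1,1]$ and $\{1\}\cup(\sin\alpha)\overline{\mathbb D}$ contain $1$ and are closed under multiplication. Taking the convex hull preserves both properties. Hence the listed regions are power-closed. ∎
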